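# Recursive Regression Adjustment Is Locally Minimax on Bounded-Degree Networks with Markov Errors or Weakly Coupled Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariates generated recursively from a network and its treatment assignment can sharpen estimates of the Global Average Treatment Effect (GATE). We determine how far such adjustment can go. The setting is one Bernoulli experiment on a bounded-degree network, with bounded outcomes and a known interference radius. We run the recursion on outcomes as well as treatments, hiding the outcomes that a given treatment can affect. The resulting estimator is exactly unbiased for all potential outcomes. Our main theorem shows that it attains the local asymptotic minimax risk, with the exact constant and among all estimators, in two settings. In the first, outcomes follow a shared response function and the errors form a Markov random field of any interaction strength whose local statistics converge. In the second, treatment effects are heterogeneous and units are coupled sufficiently weakly through latent variables. The network need not split into clusters, so expanders are covered. Covariates built from treatments and the graph alone can miss the bound by an arbitrarily large factor. For a shared response function with arbitrary additive errors and nondegenerate variance, we also give an asymptotically exact confidence interval.

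## 1 Introduction

When one unit's treatment changes another's outcome, the Horvitz–Thompson estimator of the GATE is unbiased but noisy (Aronow and Samii, 2017). Chin (2019) regresses outcomes on given functions of the assignment. Han and Ugander (2023) generate these functions by repeated aggregation over neighbors, select among them, and resample clusters of the graph for inference. They ask how covariates should be constructed, how they should be selected, and how uncertainty should then be measured. Any answer needs a benchmark: the precision of the best possible analysis of the experiment.

Existing benchmarks are of three kinds. The first optimizes within a family, such as linear unbiased estimators (Mukerjee and Sengupta, 1989; Sussman and Airoldi, 2017), linear adjustments (Lu, Wang and Zhang, 2024; Yu, Zhao and Liu, 2026), or a family of control variates (Zhao, 2026). The second is worst-case over potential outcomes (Kandiros, Harshaw and Sävje, 2026; Karwa and Airoldi, 2026), so it does not measure what can be learned about the population at hand. The third is semiparametric, and relies on independent clusters (Park and Kang, 2022) or on structural equations with independent errors (van der Laan, 2014; see also Ogburn et al., 2024). To our knowledge, no sharp bound over all estimators is available when interference and unknown outcome dependence run through a single network that cannot be cut into small pieces.

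This article proves such a bound for the two classes of outcomes described in the abstract and attains it. Several ingredients of the estimator are borrowed. Adjusting for neighbors' outcomes goes back to Papadakis in field trials without interference (see Bartlett, 1978). Unbiasedness through leaving data out is used by Wu and Gagnon-Bartsch (2018) and, under interference, by Yu, Zhao and Liu (2026). The main contribution is the lower bound. We show that any estimator with root-$n$ risk must respond correctly, on average, when a few small patches of potential outcomes are rewritten. We then construct patches that force it to incur the full variance of the best recursive adjustment.

We first describe the setup and the covariates. We then give the results on estimation, efficiency and inference, and close with a worked example and a discussion. Proofs are in Appendix A.

## 2 Setup

Consider graphs $G_n$ on $[n]$ with degrees at most $\Delta$. Units have pre-treatment covariates $x_i$ in a fixed finite set. Let $B_r(i)$ be the ball of radius $r$ rooted at $i$, together with its covariates. A quantity attached to $i$ is *shared* if it is computed from a ball of fixed radius by one isomorphism-invariant rule, common to all $i$ and $n$.

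**Assumption 2.1.** The assignments $W_j$ are i.i.d. Bernoulli$(p)$ with $0<p<1$. Outcomes lie in a Borel set $\mathcal Y\subseteq[0,1]$ containing $0$. The potential outcome $Y_i(w)$ depends only on $w_{N_i}$, where $N_i\subseteq B_k(i)$ is nonempty, known, and determined by $B_k(i)$ through a shared rule.

We maintain this assumption throughout, with $\Delta,k,p$ fixed. One may take $N_i=B_k(i)$, so that no exposure mapping is needed. Let $M_j=\{i:j\in N_i\}$ be the units that $W_j$ can affect, and write $N_A$ and $M_J$ for unions.

A *table* $\xi=(\xi_i)$ lists all potential outcomes, with $\xi_i(w)=Y_i(w)$. We observe $W$ and $Y=\xi(W)$. The GATE is
$$\tau=\frac1n\sum_i\tau_i,\qquad \tau_i=Y_i(\mathbf 1)-Y_i(\mathbf 0),$$
and we write $t=n\tau$.

We describe a population by its local statistics, following Benjamini and Schramm (2001). The *$s$-type* of unit $i$ is $B_s(i)$ marked with all its potential outcomes, rounded down to multiples of $2^{-s}$.

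**Definition 2.2 (Local minimax risk).** A sequence of tables has *local limit* $\Lambda=(\Lambda_s)_{s\ge1}$ if the empirical distribution of $s$-types converges to $\Lambda_s$ for every $s$. Let $\mathcal C(\Lambda)$ be the set of such sequences on $(G_n)$, and put
$$R(\Lambda)=\inf_{(T_n)}\ \sup_{(\xi_n)\in\mathcal C(\Lambda)}\ \limsup_{n\to\infty}\ n\,\mathbb E\{T_n-\tau(\xi_n)\}^2 .$$

Here the table is fixed and the expectation is over the randomization. The estimators $T_n$ may be biased, may use the whole graph, and may know $\Lambda$. Every sequence of tables has a subsequence with a local limit.

We evaluate $R(\Lambda)$ at limits generated by two models. In both, $m\ge k$ is fixed and the table is drawn independently of $W$.

**Definition 2.3 (Markov errors).** Outcomes satisfy $Y_i(w)=f_i(w,\epsilon_i)$, where $f_i$ is shared with radius $m$ and strictly increasing in the real error $\epsilon_i$. In addition:

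1. For every set $B$, the conditional law of $\epsilon_B$ given the other errors is determined by the subgraph, covariates and errors within distance $m$ of $B$, through one isomorphism-invariant rule.
2. For every $r$, there is a law on $r$-balls marked with errors such that the average over $i$ of any bounded measurable function of the marked ball $B_r(i)$ converges in probability to its expectation.

No mixing rate or bound on the strength of dependence is imposed. The additive form $Y_i(w)=f_i(w)+\epsilon_i$ used by Han and Ugander is the leading case.

**Example 1 (Linear-in-means errors).** Let $\tilde A$ be the degree-normalized adjacency matrix of a graph without isolated units. Let $\epsilon=(I-\beta\tilde A)^{-1}\eta$, where $|\beta|<1$ and the shocks $\eta_i$ are i.i.d., bounded, and have a bounded density. If the frequencies of balls in $G_n$ converge, conditions 1 and 2 hold (Appendix A.6). After rescaling, these errors can be added to any shared mean function satisfying Assumption 2.1, such as a truncated linear-in-means expansion.

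**Definition 2.4 (Coupling of strength $\kappa$).** The frequencies of balls in $G_n$ converge, and $Y_i(w)=f_i(w,U_{B_m(i)},\eta_i)$. Here $f_i$ is shared with radius $m$, and all $U_l,\eta_l$ are independent uniform variables. Given $U$, the law of $Y_i(w)$ has density $1+g_i$ with respect to its marginal law $\nu_i(\cdot\mid w)$, where $|g_i|\le\kappa$.

This second model allows binary outcomes and arbitrary dependence among a unit's own potential outcomes. In either model, the frequencies of $s$-types converge in probability to a limit $\Lambda$.

## 3 Model-free covariates

Let $z_j=(W_j-p)/\sqrt{p(1-p)}$. The products $z_J=\prod_{j\in J}z_j$ form an orthonormal basis for functions of $W$. The Horvitz–Thompson total is
$$S_0=\sum_iH_i,\qquad H_i=Y_i\left\{\frac{\mathbb 1(W_{N_i}=\mathbf 1)}{p^{|N_i|}}-\frac{\mathbb 1(W_{N_i}=\mathbf 0)}{(1-p)^{|N_i|}}\right\}.$$
An *adjuster* is a family $h=(h_j)$ of functions of the data such that $h_j$ involves neither $W_j$ nor $Y_{M_j}$. Put
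$$S_h=S_0-\sum_jz_jh_j .$$

**Proposition 3.1.** An estimator $T(W,Y)$ is unbiased for $\tau$ at every table if and only if $T=S_h/n$ for some adjuster $h$.

Without interference, a representation of this kind is due to Spiess (2018). The proposition says which information a covariate may use. It also allows $h_j$ to depend on the entire network, and our main theorem shows when nearby information is enough.

The *$s$-view* of $j$ is $B_s(j)$ marked with treatments and with observed outcomes rounded down to multiples of $2^{-s}$, after blanking $W_j$ and $Y_{M_j}$. Call $h$ *finite* if $h_j$ is one fixed function of the $s$-view of $j$, for some $s$.

For finite $h$, the quantity $n^{-1}\mathbb E(S_h-t)^2$ is an average of local covariance sums, which are uniformly approximable by functions of types. It therefore has a limit $\sigma^2(h)$ common to all of $\mathcal C(\Lambda)$. Define
$$V(\Lambda)=\inf_{h\text{ finite}}\sigma^2(h).$$

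The following recursion generates covariates that approximate every finite adjuster.

> **Algorithm 1: Masked recursive features**
>
> **Input:** the graph, covariates, $W$, $Y$, and depth $r=\lceil\sqrt{\log n}\rceil$.
>
> 1. Give each unit an independent string of random bits.
> 2. For each root $j$ and stage $s=1,\dots,r$:
>    - The base feature of unit $l$ consists of $x_l$, its first $s$ bits, $W_l$, and $\lfloor2^sY_l\rfloor$. Blank $W_j$ and $Y_{M_j}$.
>    - Repeat $s$ times: replace each unit's feature by the pair consisting of that feature and the multiset of its neighbors' features.
>    - Let $u_j^s$ be the one-hot encoding of the final feature of $j$.
> 3. Return $u_j=(2^{-s}u_j^s)_{s\le r}$.

This is the recursion of ReFeX (Henderson et al., 2011) with lossless aggregation, as in Weisfeiler–Lehman kernels (Shervashidze et al., 2011). The random bits let it recognize cycles, a device of Sato, Yamada and Kashima (2021) and Abboud et al. (2021). At most $nr$ coordinates are ever nonzero, and the computation takes polynomial time.

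## 4 Inference with model-free covariates

### 4.1 Estimation

We choose coefficients to minimize the estimated variance of the adjusted total. For each $j$, put
$$\hat c^{(j)}=\frac1n\sum_{i,l}H_iz_lu_l,\qquad \hat\Gamma^{(j)}=\frac1n\sum_{i,l}z_iz_lu_iu_l^T .$$
The sums run over pairs within distance $2(r+k)$ of each other whose members are both farther than $r+k$ from $j$. With the subscript $+$ denoting the positive semidefinite part, define
$$\hat b^{(j)}=\big(\hat\Gamma^{(j)}_++r^{-1}I\big)^{-1}\hat c^{(j)},\qquad 
\hat\tau=\frac1n\sum_j\big(H_j-z_ju_j^T\hat b^{(j)}\big).$$

**Theorem 4.1.** The estimator $\hat\tau$ is unbiased at every table. For every local limit $\Lambda$ and every sequence in $\mathcal C(\Lambda)$,
$$\limsup_n\ n\operatorname{Var}(\hat\tau)\le V(\Lambda).$$

Neither outcome model is needed here.

### 4.2 Efficiency

Put $\omega=\sqrt{(1-p)/p}$. Let $\mathcal J$ be the family of nonempty sets contained in some $N_i$. Expanding the Horvitz–Thompson weights gives
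$$S_0-t=\sum_{J\in\mathcal J}z_JX_J,\qquad 
X_J=\sum_{i:\,J\subseteq N_i}\Big\{\omega^{|J|}Y_i(\mathbf 1)-(-\omega)^{-|J|}Y_i(\mathbf 0)\Big\}.\tag{1}$$

**Theorem 4.2 (Main theorem).** There is $\kappa_0=\kappa_0(\Delta,m,p)>0$ with the following property. Suppose $\Lambda$ is generated either

- (a) by Markov errors, or
- (b) by coupling of strength $\kappa\le\kappa_0$.

Then $R(\Lambda)=V(\Lambda)$, and $\hat\tau$ attains this risk. In case (a),
$$R(\Lambda)=\lim_n\frac1n\sum_{J\in\mathcal J}\ \inf_{(\varphi_j)}\ \mathbb E\Big\{X_J-\sum_{j\in J}\varphi_j\big(\epsilon_{[n]\setminus M_j}\big)\Big\}^2,\tag{2}$$
where the infimum is over square-integrable functions.

Formula (2) is a sum of residual variances from additive regressions. With no interference and i.i.d. additive errors, it reduces to the classical $\operatorname{Var}(\epsilon_i)/\{p(1-p)\}$.

Neither global features of the graph nor a trade of bias for variance can improve on $\hat\tau$ throughout $\mathcal C(\Lambda)$. A parametric extrapolation may do better when its model is exactly right. The theorem says that it cannot keep this advantage over all populations with the same local statistics.

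### 4.3 Confidence interval

Take the largest radius, at most $r$, at which the balls of $G_n$ fall into at most $\sqrt n$ isomorphism classes. Let $\bar H_i$ be the mean of $H_l$ over the class of $i$. Put
$$\hat E_i=H_i-z_iu_i^T\hat b^{(i)}-\bar H_i,\qquad 
\hat\sigma^2=\Big(\frac1n\sum_{\operatorname{dist}(i,l)\le2(r+k)}\hat E_i\hat E_l\Big)_+ .$$

**Theorem 4.3.** Suppose $Y_i(w)=f_i(w)+\epsilon_i$, with $f_i$ shared and with arbitrary fixed errors. If $\liminf_n n\operatorname{Var}(\hat\tau)>0$, then
$$\sqrt n(\hat\tau-\tau)/\hat\sigma\Rightarrow\mathcal N(0,1).$$

The normal interval is therefore asymptotically exact even though the adjustment is learned from the same data. It requires no partition of the graph.

## 5 Worked example

Suppose we subtract from $S_0$ a function $C$ of the treatments, graph and covariates only. This includes augmentation by the true mean function. Expanding $C$ in the basis $(z_J)$ and using (1) gives
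$$\mathbb E(S_0-C-t)^2\ge\sum_J\operatorname{Var}(X_J).\tag{3}$$

Take 3-regular graphs with girth tending to infinity, $N_i=B_1(i)$, $p=1/2$, and the additive errors of Example 1. Measure variances in units of $\operatorname{Var}(\eta_i)$. Only sets of odd size contribute. The random part of $X_J$ is twice the sum of the errors on a star for each of the $n$ singletons, and twice a single error for each of the $4n$ triples.

The Green function of the 3-regular tree is $\mathsf G(\beta)=4/(1+\sqrt{9-8\beta^2})$. Let $n\to\infty$ and then $\beta\to1$. The variance of one error tends to $\mathsf G(1)+\mathsf G'(1)=10$. Since $I+3\tilde A=4I-3(I-\tilde A)$, the variance of a star sum tends to $16\cdot10-24\cdot2+9=121$. The right side of (3), divided by $n$, thus tends to $4(121+40)=644$.

In (2), any affine function of the errors outside $\bigcap_{j\in J}M_j$ is an admissible predictor. The inverse covariance matrix tends to $(I-\tilde A)^2$, with entries $4/3$, $-2/3$ and $1/9$ at distances $0$, $1$ and $2$. Inverting its principal submatrices gives linear prediction errors $3/4$ for one error and $12.9$ for a star sum. Hence
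$$\limsup_{\beta\to1}V(\Lambda)\le4(12.9+3)=63.6 .$$

Masked outcomes reduce the variance more than tenfold here. On cycles the same calculation gives an unbounded ratio, because the error variance diverges as $\beta\to1$ while the prediction errors stay bounded.

## 6 Discussion

We have identified the best attainable precision for the GATE under Markov errors and under weak coupling, and shown that recursive covariates reach it once they include masked outcomes.

Three limitations remain. First, the degree bound and interference radius are fixed, and the radius is known. The efficiency bound can be exponential in neighborhood size, and we make no claim about the sample size at which the asymptotics become accurate. Second, the threshold $\kappa_0$ produced by the proof is very small. Third, we do not claim that $R=V$ at every local limit. When strong dependence is combined with effects that are not rank preserving, we prove only $R\le V$.

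## References

- Abboud, R., Ceylan, İ., Grohe, M. and Lukasiewicz, T. (2021). The surprising power of graph neural networks with random node initialization. *IJCAI*.
- Al-Safi, S. and Short, A. (2013). Simulating all nonsignaling correlations via classical or quantum theory with negative probabilities. *Phys. Rev. Lett.* 111.
- Aronow, P. and Samii, C. (2017). Estimating average causal effects under general interference. *Ann. Appl. Stat.* 11.
- Bartlett, M. (1978). Nearest neighbour models in the analysis of field experiments. *JRSS B* 40.
- Benjamini, I. and Schramm, O. (2001). Recurrence of distributional limits of finite planar graphs. *Electron. J. Probab.* 6.
- Chen, L. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.* 32.
- Chin, A. (2019). Regression adjustments for estimating the global treatment effect in experiments with interference. *J. Causal Inference* 7.
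- Dobrushin, R. (1996). Estimates of semi-invariants for the Ising model at low temperatures. *AMS Transl. Ser. 2*, 177.
- Han, K. and Ugander, J. (2023). Model-based regression adjustment with model-free covariates for network interference. *J. Causal Inference* 11.
- Henderson, K. et al. (2011). It's who you know: graph mining using recursive structural features. *KDD*.
- Hodges, J. and Lehmann, E. (1951). Some applications of the Cramér–Rao inequality. *Second Berkeley Symposium*.
- Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
- Karwa, V. and Airoldi, E. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.
- Lu, X., Wang, Y. and Zhang, Z. (2024). Adjusting auxiliary variables under approximate neighborhood interference. arXiv:2411.19789.
- Mukerjee, R. and Sengupta, S. (1989). Optimal estimation of finite population total under a general correlated model. *Biometrika* 76.
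- Ogburn, E., Sofrygin, O., Díaz, I. and van der Laan, M. (2024). Causal inference for social network data. *JASA* 119.
- Park, C. and Kang, H. (2022). Efficient semiparametric estimation of network treatment effects under partial interference. *Biometrika* 109.
- Sato, R., Yamada, M. and Kashima, H. (2021). Random features strengthen graph neural networks. *SDM*.
- Shervashidze, N. et al. (2011). Weisfeiler–Lehman graph kernels. *JMLR* 12.
- Spiess, J. (2018). Optimal estimation when researcher and social preferences are misaligned. Working paper.
- Sussman, D. and Airoldi, E. (2017). Elements of estimation theory for causal effects in the presence of network interference. arXiv:1702.03578.
- van der Laan, M. (2014). Causal inference for a population of causally connected units. *J. Causal Inference* 2.
- Wu, E. and Gagnon-Bartsch, J. (2018). The LOOP estimator. *Evaluation Review* 42.
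- Yu, H., Zhao, A. and Liu, H. (2026). Unbiased treatment effect estimation under network interference via neighborhood-excluded cross-fitting. arXiv:2609.23284.
- Zhao, J. (2026). Optimal control variates for survey sampling and causal inference. arXiv:2608.15333.

## Appendix A: Proofs

Constants $C$ do not depend on $n$. If $n$ centered random vectors have a dependency graph whose closed neighborhoods have size at most $D$, then counting nonzero terms gives
$$\mathbb E\Big\|\sum_iZ_i\Big\|^2\le D\sum_i\mathbb E\|Z_i\|^2,\qquad 
\mathbb E\Big\|\sum_iZ_i\Big\|^4\le Cn^2D^3\max_i\mathbb E\|Z_i\|^4.\tag{4}$$

For $y\in\mathcal Y$ and an assignment $e$ on a set containing $N_i$, let $[y,e]_i$ be the response function that equals $y$ when $w_{N_i}=e_{N_i}$ and equals $0$ otherwise.

### A.1 Proof of Proposition 3.1

At a fixed table, $h_j$ is a function of $W_{-j}$. Hence $\mathbb Ez_jh_j=0$, and $S_h/n$ is unbiased.

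Conversely, suppose $F=nT-S_0$ has mean zero at every table. Write $F=\sum_AF_A$, where
$$F_A(w,y_A)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}F\big(w,(y_{A'},0)\big).$$
Fix $A$, $y_A$ and $e\in\{0,1\}^{N_A}$. For $A'\subseteq A$, give units in $A'$ the responses $[y_i,e]_i$ and all other units the response $0$. The alternating sum of $F$ over these tables is $\mathbb 1(W_{N_A}=e)F_A(W,y_A)$. Therefore $\mathbb E[F_A(W,y_A)\mid W_{N_A}]=0$.

In the expansion $F_A=\sum_Jz_Jc_{A,J}(y_A)$, every nonzero term thus has some $j\in J\setminus N_A$. Assign $-z_{J\setminus j}c_{A,J}(y_A)$ to $h_j$ for one such $j$. Since $A\cap M_j=\emptyset$, this defines an adjuster. ∎

### A.2 Proofs of Theorems 4.1 and 4.3

The quantity $u_j^T\hat b^{(j)}$ involves neither $W_j$ nor $Y_{M_j}$. So $\hat\tau$ is unbiased, even given the random bits.

Put $S(b)=S_0-\sum_jz_ju_j^Tb$ and
$$v(b)=n^{-1}\mathbb E\{S(b)-t\}^2=v(0)-2b^Tc+b^T\Gamma b.$$
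Terms farther apart than $2(r+k)$ are independent, and $\mathbb Ez_ju_j=0$. Thus $c=\mathbb E\hat c$ and $\Gamma=\mathbb E\hat\Gamma$, where $\hat c,\hat\Gamma$ are the sums of Section 4.1 with nothing left out. Let $\hat b$ be the corresponding coefficient, and let $b^*=(\Gamma+r^{-1}I)^{-1}c$.

Balls of radius $O(r)$ have size $n^{o(1)}$, and $\|u_j\|\le1$. By (4), the fourth moments of $\|\hat c-c\|$, $\|\hat\Gamma-\Gamma\|_F$ and $\|n^{-1}\sum_jz_ju_j\|$ are at most $n^{-2+o(1)}$.

Taking the positive part is a contraction in Frobenius norm. The map $(c,\Gamma)\mapsto(\Gamma_++r^{-1}I)^{-1}c$ is therefore $n^{o(1)}$-Lipschitz on the range that occurs, where $\|c\|\le n^{o(1)}$. Leaving out the pairs near $j$ changes its arguments by at most $n^{-1+o(1)}$. It follows that
$$\mathbb E\|\hat b-b^*\|^4\le n^{-2+o(1)},\qquad\max_j\|\hat b^{(j)}-\hat b\|\le n^{-1+o(1)} .$$
Cauchy–Schwarz now gives
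$$\mathbb E\{n\hat\tau-S(b^*)\}^2\le n^{o(1)}.\tag{5}$$

Fix a finite adjuster $h$ based on $s_0$-views, and a stage $s>s_0$. The stage-$s$ feature of $j$ contains the tree of walks from $j$ of length at most $s_0+1$, marked with base features. If the $s$-bit strings in $B_{s_0+1}(j)$ are distinct, identifying equal strings in this tree recovers the $s_0$-view.

Hence there is a vector $b$, independent of $n$, such that $u_j^Tb$ is a function of this tree, is bounded by $\sup|h|$, and equals $h_j$ except with probability $C_{s_0}2^{-s}$. By (4),
$$\limsup_nv(b)^{1/2}\le\sigma(h)+C_h2^{-s/2}.$$
Also $v(b^*)\le v(b)+\|b\|^2/r$. Let $n\to\infty$, then $s\to\infty$, and take the infimum over $h$. With (5), this proves Theorem 4.1.

For Theorem 4.3, put $E_i=H_i-z_iu_i^Tb^*-\tau_i$. These variables are centered, and both their magnitudes and their dependency degree are at most $n^{o(1)}$. Theorem 2.7 of Chen and Shao (2004) bounds the Kolmogorov distance to normality of a unit-variance sum of $n$ centered variables $Z_i$, with dependency degree at most $D$, by $75D^{10}n\max_i\mathbb E|Z_i|^3$. So $\{S(b^*)-t\}/\sqrt{nv(b^*)}$ is asymptotically standard normal.

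The radius defining $\bar H_i$ diverges, so $\tau_i$ is eventually constant on classes. There are at most $\sqrt n$ classes, and (4) gives $n^{-1}\sum_i\mathbb E(\bar H_i-\tau_i)^2\le Cn^{-1/2}$. Thus
$$n^{-1}\sum_i\mathbb E(\hat E_i-E_i)^2\le n^{-1/2+o(1)}.$$
The quadratic form in $\hat\sigma^2$ has row sums $n^{o(1)}$, so replacing $\hat E_i$ by $E_i$ changes it by $o_P(1)$. After replacement it has mean $v(b^*)$ and, by (4), variance at most $n^{-1+o(1)}$. Equation (5) and Slutsky's lemma finish the proof. ∎

### A.3 Rewriting patches of the table

A *direction* on $B\subseteq[n]$ is a family $(\mu_w)$ of finite signed measures on $\mathcal Y^B$, each of total mass zero, whose marginal $\mu_w^A$ on any $A\subseteq B$ depends on $w$ only through $w_{N_A}$. The next lemma is a version of the signed representation of nonsignaling correlations (Al-Safi and Short, 2013).

**Lemma A.1.** For every direction there is a signed measure $\tilde\mu$ on tables for $B$, of total mass zero, whose image under evaluation at $w$ is $\mu_w$. Its total variation is at most $C_{|B|}\max_w\|\mu_w\|$.

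*Proof.* Take
$$\tilde\mu=\sum_{\emptyset\ne A\subseteq B}\ \sum_{e\in\{0,1\}^{N_A}}\int\mu_e^A(dy)\ \bigotimes_{i\in A}\big(\delta_{[y_i,e]_i}-\delta_0\big)\otimes\bigotimes_{i\in B\setminus A}\delta_0 .$$
On evaluating at $w$, only $e=w_{N_A}$ survives. The sum over $A$ is then the expansion of $\int\mu_w(dy)\bigotimes_i\{\delta_0+(\delta_{y_i}-\delta_0)\}=\mu_w$. ∎

Let $\Delta_s$ bound the size of an $s$-ball, and define
$$\mathsf d(\xi)=\sum_{s\ge1}2^{-s}\Delta_s^{-1}\operatorname{TV}\big(\text{distribution of $s$-types of }\xi,\ \Lambda_s\big).$$
Changing one unit's responses changes $\mathsf d$ by at most $1/n$. A sequence belongs to $\mathcal C(\Lambda)$ exactly when $\mathsf d(\xi_n)\to0$.

From now on, fix estimators $(T_n)$ whose worst-case limiting risk in Definition 2.2 is $\bar R<\infty$. We must show $\bar R\ge V(\Lambda)$. We may assume that $T_n$ is nonrandomized and $|T_n|\le1$. Selecting a nearly worst table for each $n$ shows that, for any $\delta_n\to0$,
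$$\sup_{\mathsf d(\xi)\le\delta_n}\mathbb E(nT_n-t)^2\le\{\bar R+o(1)\}n.\tag{6}$$

**Lemma A.2.** Let $\xi$ be a random table with $\mathbb P\{\mathsf d(\xi)>\delta_n\}=o(1/n)$ for some $\delta_n\to0$. Let $\chi_i$ be a function of $\xi_i$. For each $\alpha$ in an index set $\mathcal A$, take a nonempty block $B_\alpha$ inside a *frame* $D_\alpha\subseteq[n]$, and a direction $\mu_\alpha$ on $B_\alpha$ that may depend on $\chi_{D_\alpha\setminus B_\alpha}$. Suppose that:

1. Frame sizes, the number of frames containing a unit, and the norms $\|\mu_{\alpha,w}\|$ are uniformly bounded.
2. There are functions $\Psi_\alpha(W,\xi)$ such that, for every bounded $F$, with $B=B_\alpha$,
$$\mathbb E\int F(W,y_B,Y_{-B},\chi_{-B})\,\mu_{\alpha,W}(dy_B)=\mathbb E\big[F(W,Y,\chi_{-B})\Psi_\alpha\big].$$
3. For every $\mathcal A'\subseteq\mathcal A$, $\ \mathbb E(\sum_{\alpha\in\mathcal A'}\Psi_\alpha)^2\le C|\mathcal A'|$.

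Then, with $\Psi=\sum_\alpha\Psi_\alpha$, there is a function $\tilde T$ of $(W,Y,\chi)$ such that
$$\mathbb E(\tilde T-t)^2\le\{\bar R+o(1)\}n,\qquad\mathbb E[(\tilde T-S_0)\Psi]=o(n).$$

The proof averages the derivative of a bias function, an idea going back to Hodges and Lehmann (1951).

*Proof.* By Lemma A.1 we can write $\tilde\mu_\alpha=c(\mu_\alpha^+-\mu_\alpha^-)$, with probability measures $\mu_\alpha^\pm$ and one constant $c$. To do so, pad both parts of the Jordan decomposition with the same mass at the zero table.

Let $\theta=n^{-1/4}$. Independently of $(W,\xi)$, draw $P\subseteq\mathcal A$ with probability proportional to $\theta^{|P|}$ among families with disjoint frames. Given $a\in[0,1]$, overwrite the table on each $B_\alpha$, $\alpha\in P$, by an independent draw from $a\mu_\alpha^++(1-a)\mu_\alpha^-$. Call the result $\xi'$.

Since $\mathbb P(P\supseteq P_0)\le\theta^{|P_0|}$, we have $\mathbb E|P|=O(n^{3/4})$ and $\mathbb P(|P|>n^{7/8})=o(1/n)$. By (6), uniformly in $a$,
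$$\mathbb E_a\{nT_n(W,\xi'(W))-t(\xi')\}^2\le\{\bar R+o(1)\}n.\tag{7}$$
Let $F$ be $nT_n-S_0$ evaluated at $(W,\xi'(W))$. By (4) and (7), $\mathbb E_aF^2=O(n)$. Hence the polynomial $b(a)=\mathbb E_aF$ is $O(\sqrt n)$ on $[0,1]$.

Call $\alpha$ *free* if its frame misses every frame of $P$. Adding a free $\alpha$ multiplies the probability of $P$ by $\theta$. Differentiating the mixture weights therefore gives
$$b'(a)=\frac\theta c\sum_\alpha\mathbb E_a\Big[\mathbb 1(\alpha\text{ free})\int F\,d\mu_{\alpha,W}\Big]
=\frac\theta c\,\mathbb E_a\Big[F\sum_{\alpha\text{ free}}\Psi_\alpha\Big],$$
where the integral replaces the outcomes on $B_\alpha$. The second equality is hypothesis 2. It applies because, when $\alpha$ is free, the other patches do not depend on $\chi_{B_\alpha}$.

Now draw $a$ uniformly. Integrating gives $\mathbb E[F\sum_{\rm free}\Psi_\alpha]=O(\sqrt n/\theta)=o(n)$. Only $O(|P|)$ indices are not free, so hypothesis 3 yields $\mathbb E[F\Psi]=o(n)$.

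Set $\tilde T=S_0+\mathbb E[F\mid W,\xi]$, with $S_0$ computed from the original table. This is a function of $(W,Y,\chi)$ and satisfies the second conclusion. The values of $S_0-t$ at $\xi$ and $\xi'$ differ by a centered sum over patched units, whose second moment is $o(n)$ by (4). Jensen's inequality and (7) give the first conclusion. ∎

### A.4 Proof of Theorem 4.2(a)

**Residuals.** Fix $J\in\mathcal J$ and put $B=M_J$. Let $D_J$ consist of the units within distance $m$ of $B$. Let $c_J=\epsilon_{D_J\setminus B}$, and let $Q_J(dy\mid c_J)$ be the conditional law of $\epsilon_B$ given all other errors. Note that $X_J$ is a bounded function of $\epsilon_B$.

Let $e_J^L(c_J)$ be the minimum of
$$\int\Big\{X_J(y)-\sum_{j\in J}\varphi_j(y_{B\setminus M_j})\Big\}^2Q_J(dy\mid c_J)$$
over step functions on the dyadic grid of mesh $2^{-L}$ that are supported on coordinates in $[-L,L)$ and take values in $2^{-L}\mathbb Z\cap[-L,L]$. These finite families increase, and their union is dense in $L^2$ of every probability measure. Thus $e_J^L$ decreases to the unrestricted infimum $e_J$.

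All these functions are bounded, measurable, local and isomorphism invariant. By Definition 2.3, $\bar e=n^{-1}\sum_Je_J$ converges in probability to a constant $v$. By dominated convergence under the limiting law, the corresponding limits for $e_J^L$ decrease to $v$.

Let $\rho_J$ be the residual of $X_J$ after projection onto the closure of $\sum_{j\in J}L^2(\epsilon_{D_J\setminus M_j})$. This space is stable under multiplication by bounded functions of $c_J$, so the projection is also optimal conditionally on $c_J$. Therefore
$$\mathbb E[\rho_J\mid\epsilon_{D_J\setminus M_j}]=0\quad(j\in J),\qquad 
\mathbb E[\rho_J^2\mid c_J]=\mathbb E[X_J\rho_J\mid c_J]=e_J.\tag{8}$$
Conditioning on $\epsilon_{-B}$ and using the Markov property shows that the infimum in (2) equals $\mathbb Ee_J$. So the right side of (2) is $v$.

**Proof that $V(\Lambda)\le v$.** For each value of $c_J$, average the minimizers defining $e_J^L$. This gives isomorphism-equivariant functions $\varphi_{J,j}(\epsilon_{D_J\setminus M_j})$ whose conditional error is at most $e_J^L$, by convexity. Put
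$$h_j=\sum_{J\ni j}z_{J\setminus j}\varphi_{J,j}.$$
For $l\notin M_j$, strict monotonicity recovers $\epsilon_l$ from $(Y_l,W_{N_l})$, and $j\notin N_l$. Thus $h_j$ is a bounded, shared, measurable function of an unrounded view. By (1), $\mathbb E(S_h-t)^2\le\sum_J\mathbb Ee_J^L$.

Functions of rounded views are dense in $L^2$ of the limiting law of views of this radius. By Definition 2.3 and (4), we may therefore replace $h$ by a finite adjuster at arbitrarily small asymptotic cost. Letting $L\to\infty$ gives the claim.

**Proof that $\bar R\ge v$.** Lemma A.2 needs a rate of concentration, so we first reweight the law of the errors. The statistic $Z=\mathsf d(\xi)+|\bar e-v|$ tends to zero in probability, and changes by $O(1/n)$ when one error changes. Define $d\mathbb P'\propto e^{-\sqrt nZ}d\mathbb P$.

Choose $\delta_n\to0$ with $\delta_n\ge n^{-1/4}$ and $\mathbb P(Z\le\delta_n)\ge1/2$. Then $\mathbb P'(Z>2\delta_n)\le2e^{-n^{1/4}}$. In particular, $\sum_J\mathbb E'e_J=\{v+o(1)\}n$. Moreover, $Q_J$ has density $\ell_J=1+O(n^{-1/2})$, uniformly, with respect to the $\mathbb P'$-conditional law of $\epsilon_B$ given $\epsilon_{-B}$.

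Let $\mu_{J,w}$ be the image of
$$z_J(w)\,\rho_J(y,c_J)\,Q_J(dy\mid c_J)$$
under $y\mapsto(f_i(w,y_i))_{i\in B}$. We check that this is a direction. If $J\not\subseteq N_A$, then $A$ misses $M_j$ for some $j\in J$, and the marginal on $A$ vanishes by (8). Otherwise the marginal depends only on $w_{N_A}$. The norm is at most $C\sqrt{e_J}$.

Apply Lemma A.2 under $\mathbb P'$, with $\chi=\epsilon$ and $\Psi_J=z_J\rho_J\ell_J$. Hypothesis 2 is the definition of $\ell_J$. Hypothesis 3 follows from orthonormality of the $z_J$. By (1) and (8),
$$\mathbb E'[(S_0-t)\Psi]=\sum_J\mathbb E'e_J=\{v+o(1)\}n,\qquad\mathbb E'\Psi^2=\{v+o(1)\}n.$$
The lemma gives $\mathbb E'[(\tilde T-t)\Psi]=\{v+o(1)\}n$. Cauchy–Schwarz yields $v^2\le\bar Rv$, so $\bar R\ge v$.

Together with Theorem 4.1, we have $v\le R(\Lambda)\le V(\Lambda)\le v$. ∎

### A.5 Proof of Theorem 4.2(b)

Here the errors cannot be recovered, and the optimization no longer separates over $J$. We construct the optimal adjuster by a convergent recursion, and then expand it in directions.

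**Notation.** Join distinct units whose distance is at most $2m$. In this subsection, connectedness refers to this auxiliary graph. Let $X^+$ be the closed neighborhood of $X$, and let $d\ge2$ bound $|\{i\}^+|$. At most $(ed)^s$ connected sets of size $s$ contain a given unit. Hence, for any constant $c$,
$$\sup_i\sum_{\Gamma\ni i\text{ connected}}(c\kappa)^{|\Gamma|}\to0\quad\text{as }\kappa\to0.\tag{9}$$
We use (9) for finitely many constants, all depending only on $(\Delta,m,p)$. This determines $\kappa_0$.

Given $W=w$, the density of $Y_B$ with respect to $\prod_{i\in B}\nu_i$ is $q_B=\mathbb E_U\prod_{i\in B}(1+g_i)$. It involves only $w_{N_B}$ and $y_B$. Write $q=q_{[n]}$ and $q_{-A}=q_{[n]\setminus A}$.

The function $\zeta_A=\mathbb E_U\prod_{i\in A}g_i$ is bounded by $\kappa^{|A|}$ and factors over the components of $A$. For $i\in B$, separating the component containing $i$ gives
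$$q_B=q_{B\setminus i}+\sum_{\substack{i\in\Gamma\subseteq B\\\Gamma\text{ connected}}}\zeta_\Gamma\,q_{B\setminus\Gamma^+}.\tag{10}$$

A function *lives on* $X$ if it involves only $(w_i,y_i)_{i\in X}$. For a nonempty set $A$, called the anchor, and $K\ge1$, put
$$\|F\|_{A,K}=\inf\sum_X\|F_X\|_\infty K^{|X|-1}.$$
The infimum is over decompositions $F=\sum_XF_X$, with $F_X$ living on a connected set $X\supseteq A$. This norm is complete and increases with $A$ and $K$. If $A\cap A'\ne\emptyset$, then
$$\|FF'\|_{A\cup A',K}\le\|F\|_{A,K}\|F'\|_{A',K}.$$

With $\bar z=\max|z_j|$, fix
$$K_0=4(2d)^d,\qquad K=8K_0,\qquad\lambda=4\bar z(2K)^d,\qquad K'=(4K)^{d^2}(1+\lambda)^d .$$
An omitted norm parameter means $K$.

**Step 1: Two estimates.** For any fixed $\delta\in(0,1/2]$ and all sufficiently small $\kappa$,
$$\big\|(q_B/q_{B\setminus i})^{\pm1}-1\big\|_{i,K'}\le\delta\qquad(i\in B).\tag{11}$$
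We use the induction of Dobrushin (1996) on $|B|$. In (10), the ratio $q_{B\setminus\Gamma^+}/q_{B\setminus i}$ telescopes into at most $d|\Gamma|$ ratios for smaller sets. Each is anchored in $\Gamma^+$ and has norm at most $2$. Thus
$$\|q_B/q_{B\setminus i}-1\|_{i,K'}\le\sum_{\Gamma\ni i}\kappa^{|\Gamma|}(2K')^{d|\Gamma|}\le\delta/2.$$
A Neumann series bounds the inverse and closes the induction.

Next, if $\|F_o\|_{o,2d}\le c$ for each $o\in A$, then
$$\operatorname{Var}\Big(\sum_{o\in A}F_o\Big)\le Cc^2|A|.\tag{12}$$
Indeed, the components of $F_o$ with $|X|=s$ sum to a variable bounded by $2c(2d)^{1-s}$. For fixed $s$, each such variable is independent of all but $d^{2s-1}$ of the others. Apply (4) and sum the standard deviations over $s$.

**Step 2: The optimal adjuster.** For nonempty $J$, define
$$I_JF=\sum_{w_J}\mathbb P(w_J)\,z_J\int F\prod_{i\in M_J}\nu_i(dy_i\mid w),\qquad q^J=q_{-M_J},\qquad \mathcal D_JF=\frac{I_J(Fq)}{q^J}.$$
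Thus $\mathcal D_JF=\mathbb E[z_JF\mid W_{-J},Y_{-M_J}]$. We use four elementary properties:

- $I_JI_{J'}=I_{J\cup J'}$ for disjoint $J,J'$.
- $I_jq_B=0$ for every $B$.
- Factors involving neither $w_J$ nor $y_{M_J}$ pass through $I_J$.
- $I_J$ contracts the supremum norm, and preserves living on $X$ when $X\supseteq J^+$.

Fix a unit $o$. Starting at $F=H_o$, iterate
$$F\mapsto F'=F-\frac1n\sum_lz_l\mathcal D_lF .$$
Write $a_J=\mathcal D_JF$ and
$$\Phi(F)=\sum_{J\ne\emptyset}\lambda^{|J|}\|a_J\|_{J\cup\{o\}}.$$
We claim that
$$\Phi(F')\le\Big(1-\frac1{2n}\Big)\Phi(F).\tag{13}$$

If $l\in J$, then $\mathcal D_J(z_la_l)=a_J$. To handle $l\notin J$, use (11), with $\delta$ small, to write $q/q^l=1+\sum_Xr_{l,X}$. Here $r_{l,X}$ lives on a connected set $X\ni l$, and $\sum_X\|r_{l,X}\|_\infty K'^{|X|}\le1$.

For each such $X$, put $J_1=J\cap X^+$ and $L=(J\setminus X^+)\cup\{l\}$. The factor $z_lr_{l,X}$ passes through $I_{J\setminus X^+}$. Since $a_lq^l=I_l(Fq)$, we obtain
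$$\mathcal D_J(z_la_l)=z_l\,a_{J\cup l}\frac{q^{J\cup l}}{q^J}+\sum_XI_{J_1}\Big(z_l\,r_{l,X}\,a_L\frac{q^L}{q^J}\Big),\tag{14}$$
where $I_\emptyset$ is the identity.

We bound these terms with anchor $J\cup\{o\}$. By (11), the first has norm at most $\bar z(2K)^d\|a_{J\cup l}\|_{J\cup\{l,o\}}$.

For the term indexed by $X$, the set $X^{++}$ is connected, contains $l$ and $J_1^+$, and has size at most $d^2|X|$. The ratio $q^L/q^J$ telescopes through $q^{J\setminus X^+}$ into at most $2|X^{++}|$ single-unit ratios anchored in that set. This term therefore has norm at most
$$\bar z\,\|r_{l,X}\|_\infty(4K)^{d^2|X|}\,\|a_L\|_{L\cup\{o\}}.$$

Given $(L,l,X)$, the sum of $\lambda^{|J|}$ over the possible sets $J_1$ is at most $\lambda^{|L|-1}(1+\lambda)^{d|X|}$. By the choices of $\lambda$ and $K'$,
$$\sum_J\lambda^{|J|}\sum_{l\notin J}\|\mathcal D_J(z_la_l)\|_{J\cup\{o\}}\le\frac12\sum_L|L|\lambda^{|L|}\|a_L\|_{L\cup\{o\}}.$$
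Since $\mathcal D_JF'=(1-|J|/n)a_J-n^{-1}\sum_{l\notin J}\mathcal D_J(z_la_l)$, this proves (13).

Initially $a_J=0$ unless $J\subseteq N_o$, so $\Phi(H_o)\le C$ by (11). Summing the updates, the iteration converges to
$$F_o^*=H_o-\sum_lz_lh_{o,l},\qquad\sum_l\|h_{o,l}\|_{\{o,l\}}\le C,\qquad\mathcal D_jF_o^*=0\ \text{ for all }j.\tag{15}$$
Each $h_{o,l}$ involves neither $w_l$ nor $y_{M_l}$. Put $S^*=\sum_oF_o^*$.

**Step 3: Comparison with shared adjusters.** We show that
$$\liminf_n\ n^{-1}\mathbb E(S^*-t)^2\ge V(\Lambda).\tag{16}$$

In a decomposition of $h_{o,l}$, set $w_l$ and $y_{M_l}$ to zero in each component and keep the components with $|X|\le s$. By (12) and (15), this changes $S^*$ by at most $C2^{-s}\sqrt n$ in $L^2$. It therefore suffices to prove (16) for $S_h$, where $h$ is uniformly bounded and uses unrounded views of a fixed radius $r_0$. This $h$ need not be shared.

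For bounded, measurable, shared adjusters, $n^{-1}\mathbb E(S_h-t)^2$ converges because ball frequencies converge. By rounding and (4), every such limit is at least $V(\Lambda)$.

Choose a finite $h^\circ$ with $\sigma^2(h^\circ)\le V(\Lambda)+\varepsilon$, where $\varepsilon\le1$. Let $\phi_j$ be the conditional expectation of $z_j(S_{h^\circ}-t)$ given the unblanked data in $B_{r_0}(j)$. Distant summands contribute zero, so $\phi_j$ has a bounded, shared version.

Put $\bar\phi=\lim n^{-1}\sum_j\mathbb E\phi_j^2$. For every real $c$, considering $h^\circ+c\phi$ and using (4) gives
$$0\le\varepsilon-2c\bar\phi+c^2C_{r_0}\bar\phi .$$
Hence $\bar\phi\le C_{r_0}\varepsilon$, where $C_{r_0}$ does not depend on $h^\circ$. It follows that
$$\Big|\mathbb E\Big[(S_{h^\circ}-t)\sum_jz_jh_j\Big]\Big|=\Big|\sum_j\mathbb E\phi_jh_j\Big|\le\{C_h\sqrt\varepsilon+o(1)\}n.$$
Considering multiples of $h^\circ$ in the same way bounds $|\mathbb E[(S_{h^\circ}-t)\sum_jz_jh_j^\circ]|$ by $\{C\sqrt\varepsilon+o(1)\}n$. Expand $\mathbb E(S_h-t)^2$ around $S_{h^\circ}$ and let $\varepsilon\to0$ to obtain (16).

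**Step 4: Expansion in directions.** Put $F_o=F_o^*-\mathbb E[\tau_o\mid W,Y]$. This function has mean zero. It also satisfies $\mathcal D_jF_o=0$, because $W_j$ is independent of the table and of $W_{-j}$.

Let $\psi_o=(1+g_o)\,\mathbb E[\tau_o\mid Y_o(w)=y_o,U]$, so that $|\psi_o|\le2$. As in (10),
$$q\,\mathbb E[\tau_o\mid W,Y]=\sum_{\Gamma\ni o\text{ connected}}\mathbb E_U\Big[\psi_o\prod_{i\in\Gamma\setminus o}g_i\Big]q_{-\Gamma^+}.$$
By (9), (11) and (15), $\|F_o\|_o\le C$.

Call a function of $(w,y_\gamma)$ *pure on $\gamma$* if it integrates to zero against $\nu_i(\cdot\mid w)$ for each $i\in\gamma$. For example, $\zeta_\Gamma$ is pure on $\Gamma$. Let $\langle\gamma\rangle$ be the smallest size of a connected set containing $\gamma\cup\{o\}$. We claim that
$$F_oq=\sum_\gamma\pi_{o,\gamma}\,q_{-\gamma},\qquad\sum_\gamma\|\pi_{o,\gamma}\|_\infty K_0^{\langle\gamma\rangle}\le C,\tag{17}$$
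with $\pi_{o,\gamma}$ pure on $\gamma$. Call the second sum the *weight* of the expansion.

First suppose that $\pi$ is pure on $\gamma$, that $E\cap\gamma=\emptyset$, and that $X\supseteq\gamma\cup E\cup\{o\}$ is connected. Then $\pi q_{-(\gamma\cup E)}$ has an expansion of weight at most
$$\|\pi\|_\infty K_0^{|X|}2^{|E|}.\tag{18}$$
We prove this by lexicographic induction on $(n-|\gamma|,|E|)$. The case $E=\emptyset$ is immediate. Otherwise choose $i\in E$ and solve (10) for $q_{B\setminus i}$, with $B=[n]\setminus(\gamma\cup(E\setminus i))$.

The term $\pi q_B$ costs at most half of (18). In the term indexed by $\Gamma$, the product $\pi\zeta_\Gamma$ is pure on the larger set $\gamma\cup\Gamma$. The new set $E$ has size at most $|E|-1+d|\Gamma|$, and $X$ becomes $X\cup\Gamma^+$. These terms together cost at most the other half, since $\sum_{\Gamma\ni i}\kappa^{|\Gamma|}(2K_0)^{d|\Gamma|}\le1$ by (9). This proves (18).

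Now let $F_X$ live on a connected set $X\ni o$. We have
$$F_Xq=\sum_AF_X\,\zeta_A\,q_{-(X\cup A^+)},$$
where $A$ ranges over sets all of whose components meet $X$. Put $X'=X\cup A^+$. For fixed $w$, the Hoeffding decomposition of $F_X\zeta_A$ has pure parts on sets $\gamma\subseteq X'$, each bounded by $2^{|\gamma|}\|F_X\|_\infty\kappa^{|A|}$. By (18) and (9), the total weight is at most
$$\|F_X\|_\infty\sum_A\kappa^{|A|}(4K_0)^{|X|+d|A|}\le\|F_X\|_\infty(8K_0)^{|X|}.$$
The last inequality assigns each component of $A$ to one of its points in $X$. Summing over a decomposition of $F_o$ proves (17).

Integrating (17) over the outcomes outside a set $B$ gives
$$\int F_oq\prod_{i\notin B}d\nu_i=\sum_{\gamma\subseteq B}\pi_{o,\gamma}\,q_{B\setminus\gamma}.$$
If $j\notin N_B$, then $M_j\cap B=\emptyset$, and $I_j(F_oq)=0$ shows that the left side does not depend on $w_j$. Induction on $|B|$ shows that $\pi_{o,B}$ depends on $w$ only through $w_{N_B}$. In particular, $\pi_{o,\emptyset}=\mathbb EF_o=0$. For $\gamma\neq\emptyset$, the measures $\pi_{o,\gamma}\prod_{i\in\gamma}\nu_i$ therefore form a direction on $\gamma$.

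**Step 5: Conclusion.** Fix $s$. Apply Lemma A.2 to the directions $\alpha=(o,\gamma)$ with $\gamma\ne\emptyset$ and $\langle\gamma\rangle\le s$. Take $B_\alpha=D_\alpha=\gamma$, constant $\chi$, and
$$\Psi_\alpha=\pi_{o,\gamma}\,q_{-\gamma}/q .$$

The required concentration of $\mathsf d(\xi)$ follows from its convergence in probability and the bounded differences inequality in $(U,\eta)$. Hypothesis 1 follows from (17), and hypothesis 2 is a change of density. The $\Psi_\alpha$ are centered, so (11) and (12) give hypothesis 3.

Each term satisfies $\|\pi_{o,\gamma}q_{-\gamma}/q\|_{o,2d}\le\|\pi_{o,\gamma}\|_\infty(K_0/2)^{\langle\gamma\rangle}$. By (12) and (17),
$$\big\|S^*-\mathbb E[t\mid W,Y]-\Psi\big\|_{L^2}\le C2^{-s}\sqrt n,\tag{19}$$
with $C$ independent of $s$.

We also have $\mathcal D_j\Psi_\alpha=0$. This follows from purity when $\gamma$ meets $M_j$, and from $I_jq_{-\gamma}=0$ otherwise. Hence $\mathbb E[(S_0-S^*)\Psi]=0$, and the lemma gives $\mathbb E[(\tilde T-S^*)\Psi]=o(n)$.

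The difference $\tilde T-S^*$ is a function of $(W,Y)$. Its $L^2$ norm is at most $\{C+o(1)\}\sqrt n$, again with $C$ independent of $s$. Using (19),
$$\begin{aligned}
\{\bar R+o(1)\}n\ \ge\ \mathbb E(\tilde T-t)^2
&\ge\mathbb E(S^*-t)^2+2\,\mathbb E\big[(\tilde T-S^*)\big(S^*-\mathbb E[t\mid W,Y]\big)\big]\\
&\ge\mathbb E(S^*-t)^2-C2^{-s}n-o(n).
\end{aligned}$$
Let $n\to\infty$ and then $s\to\infty$. By (16), $\bar R\ge V(\Lambda)$. Theorem 4.1 gives $R(\Lambda)\le V(\Lambda)$, which completes the proof. ∎

### A.6 Verification of Example 1

If the shocks have density $p_\eta$, the joint density of the errors is proportional to $\prod_lp_\eta(\epsilon_l-\beta(\tilde A\epsilon)_l)$. This gives condition 1 of Definition 2.3 for any $m\ge2$.

For continuous functions of marked balls, convergence follows by truncating the uniformly convergent series $\sum_s\beta^s\tilde A^s\eta$ and applying (4).

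The matrix $(I-\beta\tilde A)^{-1}$ is diagonally similar to a symmetric matrix with eigenvalues at least $1/2$. Its principal minor on a set $B$ is therefore at least $2^{-|B|}$. Conditioning on $\eta_{-B}$ shows that $\epsilon_B$ has a density bounded uniformly in $n$ for $|B|$ fixed. Approximation in $L^1$ of Lebesgue measure then extends the convergence to bounded measurable functions, which is condition 2. ∎
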